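\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\sS}{\mathsf{S}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\sw}{\mathsf{w}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\title{A short convergence proof for nonlinear importance sampling\\ in state-space models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlinear importance sampling approximates the posterior distribution of the parameters of a state-space model with $M$ samples whose weights are first estimated by particle filters and then clipped. M\'iguez, Mari\~no and V\'azquez proved that the error is almost surely of order $M^{-\frac12+\epsilon}$, even though the size of each filter stays fixed. We give a short, elementary proof of their theorem under the same assumptions. Instead of decomposing the error, we compare the estimate with a fixed threshold. The normalisation of the weights then cancels, and Markov's inequality, applied to a single sum of independent variables, accounts for sampling, weight noise and clipping at once. No moment inequality or concentration theorem is quoted, and the unbiasedness of the filter is proved along the way. The argument also yields an explicit exponential tail bound for every $M$.

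\medskip
\noindent\textit{Keywords:} importance sampling; weight clipping; particle filters; state-space models; exact approximation.
\end{abstract}

\section{Introduction}

Bayesian inference on the static parameters of a state-space model is difficult because the likelihood is an integral over all trajectories of the hidden state. A particle filter \cite{Gordon93} estimates this integral without bias \cite{DelMoral04}, and the estimate can replace the likelihood in a Markov chain Monte Carlo algorithm \cite{Andrieu10} or in an importance sampler \cite{Tran13}. These methods target the true posterior however small the filter is, a property known as \emph{exact approximation}.

In an importance sampler, a few importance weights (IWs) often dominate all the others. The nonlinear population Monte Carlo (NPMC) method of Koblents and M\'iguez \cite{Koblents15} counters this by clipping the largest IWs. One iteration of it is called nonlinear importance sampling (NIS). Consistency with exact weights was shown in \cite{Koblents15}, and weights with a bounded error were treated in \cite{Koblents16} at the price of a non-vanishing term in the bound. For weights computed by filters of fixed size, an almost sure (a.s.) rate $M^{-\frac12+\epsilon}$ in the number of samples $M$ appears in \cite{Marino15}, under assumptions that keep the weights away from zero. M\'iguez, Mari\~no and V\'azquez \cite[Theorem 1]{Miguez17} proved it without that restriction. Their proof, the simplest we know of in the literature, takes unbiasedness from \cite{DelMoral04} and then
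\begin{itemize}
\item expresses the error of the estimate, which is a ratio, through the errors of its numerator and denominator;
\item splits each of these into a clipping term, a weight-noise term and a sampling term;
\item bounds the last two in $L_p$, for arbitrarily large $p$, by moment inequalities whose proofs are left to the reader; and
\item turns the $L_p$ bounds into a.s.\ rates by means of \cite[Lemma 4.1]{Crisan14}.
\end{itemize}
Standard tools could shorten this route. One could apply Hoeffding's inequality \cite{Hoeffding63} to the numerator and the denominator, correct both for clipping, and combine them with the lemma on ratios in \cite[Lemma 4]{Douc11}. That still requires two sums, a ratio lemma and a quoted concentration theorem.

In this paper we prove the full theorem with one sum and neither of those tools. A weighted average of the values of $f$ exceeds a number $c$ only if the weighted sum of the values of $f-c$ is non-negative, so the denominator never has to be estimated. Undoing the clipping changes this sum, suitably scaled, by at most $\sqrt M$ and makes its terms independent. In the exponential Markov inequality with parameter $1/\sqrt M$, that change costs only a factor $e$.

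The individual devices are not new. Rewriting an inequality for a ratio as a linear one goes back to Geary \cite{Geary30} and Fieller \cite{Fieller54}, and Huber \cite{Huber64} treats monotone estimating equations in the same way. The exponential Markov inequality is the method of Bernstein and Chernoff \cite{Chernoff52}. Viewing a sample and its random weight as a single draw is standard \cite{Tran13}, and the effect of clipping is bounded in \cite{Koblents15,Miguez17}, as it is here, by counting the altered weights. Our contribution is to combine them so that the error decomposition is no longer needed.

Section \ref{sBackground} describes the model and the filter, and Section \ref{sAlgorithm} describes the sampler. The whole proof is in Section \ref{sAnalysis}. Section \ref{sConclusion} concludes.

\section{Background and problem statement}\label{sBackground}

\subsection{State-space model}

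All functions and kernels below are measurable, and $(h,\nu)$ denotes the integral of a function $h$ with respect to a measure, or a probability density function (pdf), $\nu$.

The parameter $\theta$ takes values in $\sS\subseteq\mathbb R^{d_\theta}$, where it has a positive prior pdf $p_0$. Given $\theta$, the states $\bx_0,\bx_1,\ldots$ form a Markov chain on $\mX\subseteq\mathbb R^{d_x}$ with initial law $\mK_0$ and kernels $\mK_{n,\theta}(\sd\bx_n|\bx_{n-1})$. Given also the states, the observations $\by_1,\ldots,\by_R$ are independent, with pdf's $l_{n,\theta}(\by_n|\bx_n)>0$. The observations are fixed throughout, so we write $l_{n,\theta}(\bx)$ for $l_{n,\theta}(\by_n|\bx)$. The likelihood of $\theta$ is
\begin{equation}\label{eqLik}
\ell(\theta)=\int\cdots\int \mK_0(\sd\bx_0)\prod_{n=1}^R l_{n,\theta}(\bx_n)\,\mK_{n,\theta}(\sd\bx_n|\bx_{n-1}).
\end{equation}

\subsection{The likelihood and its Monte Carlo approximation}

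For a given $\theta$, the bootstrap filter (BF) with $N\ge1$ particles runs as follows.
\begin{enumerate}
\item \textbf{\textit{Initialisation.}} Generate $\bx_0^1,\ldots,\bx_0^N$ independently from $\mK_0$.
\item \textbf{\textit{Recursive step.}} For $n=1,\ldots,R$:
\begin{enumerate}
\item propagate, by generating $\tilde\bx_n^j\sim\mK_{n,\theta}(\cdot|\bx_{n-1}^j)$ independently for $j=1,\ldots,N$;
\item resample, by choosing $\bx_n^1,\ldots,\bx_n^N$ independently among the $\tilde\bx_n^j$, with probabilities proportional to $l_{n,\theta}(\tilde\bx_n^j)$.
\end{enumerate}
\end{enumerate}
We set
\[
\pi_n^N=\frac1N\sum_{j=1}^N\delta_{\bx_n^j},\qquad
L_0=1,\qquad
L_n=L_{n-1}\cdot\frac1N\sum_{j=1}^N l_{n,\theta}(\tilde\bx_n^j).
\]
The estimate of the likelihood is $\ell^N(\theta)=L_R$.

\subsection{Problem statement}

Suppose that $(\ell,p_0)>0$. The posterior distribution is $\mu(\sd\theta)=\ell(\theta)p_0(\theta)\sd\theta/(\ell,p_0)$. We wish to approximate $(f,\mu)$ for $f$ in the set $B(\sS)$ of bounded real functions on $\sS$.

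\section{Algorithm}\label{sAlgorithm}

The theorem of \cite{Miguez17} concerns one NPMC iteration with a fixed proposal $q$, a positive pdf on $\sS$. Given integers $M\ge1$ and $1\le M_c\le\sqrt M$, the steps are the following.
\begin{enumerate}
\item Generate $\theta^1,\ldots,\theta^M$ independently from $q$.
\item Run an independent BF at each $\theta^i$ and form the IW $\tilde\sw^i=\ell^N(\theta^i)p_0(\theta^i)/q(\theta^i)$.
\item Let $\tau$ be the $M_c$-th largest IW and form the clipped weights $\hat\sw^i=\min\{\tilde\sw^i,\tau\}$.
\item Return the probability measure
\begin{equation}\label{eqMuM}
\mu^M=\frac{\sum_{i=1}^M\hat\sw^i\,\delta_{\theta^i}}{\sum_{i=1}^M\hat\sw^i}.
\end{equation}
\end{enumerate}
By construction, the pairs $(\theta^i,\tilde\sw^i)$ are independent and identically distributed (i.i.d.). Also, $0<\hat\sw^i\le\tilde\sw^i$, and $\hat\sw^i\ne\tilde\sw^i$ for fewer than $M_c$ indices.

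\section{Analysis}\label{sAnalysis}

\subsection{Notation}

The samplers for $M=1,2,\ldots$ are defined on one probability space. Their joint law is arbitrary: samples may be reused or drawn afresh as $M$ grows. Since $\mu^M$ depends on $M_c$, we work with the worst error
\[
\Delta_M(f)=\max_{1\le M_c\le\sqrt M}\bigl|(f,\mu^M)-(f,\mu)\bigr|.
\]

\subsection{Assumptions and a preliminary result}

The assumptions are those of \cite{Miguez17}.

\begin{assumption}\label{A1}
$\|l\|_\infty=\sup\{l_{n,\theta}(\bx):1\le n\le R,\ \bx\in\mX,\ \theta\in\sS\}<\infty$.
\end{assumption}

\begin{assumption}\label{A2}
$\|p_0/q\|_\infty=\sup_{\theta\in\sS}p_0(\theta)/q(\theta)<\infty$.
\end{assumption}

We need one fact about the filter. Both the fact and its proof by successive conditioning are well known \cite{DelMoral04,Pitt12}; the proof is included so that nothing is imported.

\begin{lemma}\label{lmUnbiased}
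Under Assumption \ref{A1}, $\ell^N(\theta)\le\|l\|_\infty^R$ and $E[\ell^N(\theta)]=\ell(\theta)$ for all $\theta\in\sS$ and $N\ge1$.
\end{lemma}

\begin{proof}
Each of the $R$ factors of $L_R$ is at most $\|l\|_\infty$. For bounded $h$, define the bounded function $Q_nh(\bx)=\int h(\bx')l_{n,\theta}(\bx')\mK_{n,\theta}(\sd\bx'|\bx)$. Average first over the resampling at time $n$, whose normalising sum cancels the sum in the last factor of $L_n$, and then over the propagation. This gives
\[
E\bigl[L_n\,(h,\pi_n^N)\bigr]
=E\Bigl[L_{n-1}\,\frac1N\sum_{j=1}^N l_{n,\theta}(\tilde\bx_n^j)h(\tilde\bx_n^j)\Bigr]
=E\bigl[L_{n-1}\,(Q_nh,\pi_{n-1}^N)\bigr].
\]
Starting from $n=R$, $h=1$ and iterating, we get $E[L_R]=(Q_1\cdots Q_R1,\mK_0)$, which is \eqref{eqLik}.
\end{proof}

In particular, under both assumptions every IW is at most $G=\|l\|_\infty^R\|p_0/q\|_\infty$. We put $z=(\ell,p_0)/G$.

\subsection{Asymptotic convergence, error rates and exact approximation}

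Besides Markov's inequality and the Borel--Cantelli lemma, we use only
\begin{equation}\label{eqExp}
1+x\le e^x\quad(x\in\mathbb R),\qquad e^x\le1+x+x^2\quad(|x|\le1).
\end{equation}
The second inequality holds because $\sum_{k\ge2}1/k!<1$.

\begin{theorem}[M\'iguez, Mari\~no and V\'azquez \cite{Miguez17}]\label{thMain}
Let Assumptions \ref{A1} and \ref{A2} hold, let $(\ell,p_0)>0$, and fix $N\ge1$. For each $f\in B(\sS)$ and $\epsilon\in(0,\frac12)$ there is a positive, a.s.\ finite random variable $V_{f,\epsilon}$, the same for all $M\ge1$ and $1\le M_c\le\sqrt M$, such that
\[
\bigl|(f,\mu^M)-(f,\mu)\bigr|\le\frac{V_{f,\epsilon}}{M^{\frac12-\epsilon}}.
\]
Hence $(f,\mu^M)\to(f,\mu)$ a.s.\ as $M\to\infty$.
\end{theorem}

\begin{proof}
Since $\Delta_M(af+b)=|a|\Delta_M(f)$ for constants $a$ and $b$, we may assume $0\le f\le1$. Fix $M$ and $t>0$, and put $c=(f,\mu)+t$. We bound the probability of the event
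\[
A=\bigl\{(f,\mu^M)>c\ \text{ for some } M_c\le\sqrt M\bigr\}.
\]
It is empty if $c\ge1$, so let $c<1$. The variables $X^i=\tilde\sw^i\,(f(\theta^i)-c)/G$ are then i.i.d.\ with $|X^i|\le1$. Conditioning on $\theta^i$ and using Lemma \ref{lmUnbiased},
\[
E[X^i]=\frac1G\int_\sS(f(\theta)-c)\,\ell(\theta)p_0(\theta)\,\sd\theta=-zt.
\]

On $A$, Eq.\ \eqref{eqMuM} gives $\sum_i\hat\sw^i(f(\theta^i)-c)/G\ge0$ for some $M_c\le\sqrt M$. This sum differs from $\sum_iX^i$ in fewer than $\sqrt M$ terms, and by at most $1$ in each. Therefore $\sum_iX^i\ge-\sqrt M$ on $A$. By Markov's inequality, independence and \eqref{eqExp},
\begin{equation}\label{eqKey}
P(A)\le E\Bigl[e^{1+\sum_iX^i/\sqrt M}\Bigr]
=e\,\Bigl(E\bigl[e^{X^1/\sqrt M}\bigr]\Bigr)^M
\le e\Bigl(1-\frac{zt}{\sqrt M}+\frac1M\Bigr)^M
\le e^{2-zt\sqrt M}.
\end{equation}
Applying this to $f$ and to $1-f$, we obtain
\begin{equation}\label{eqTail}
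P\{\Delta_M(f)>t\}\le2e^{2-zt\sqrt M}.
\end{equation}

For $t=M^{-\frac12+\epsilon}$ the right-hand side is $2e^{2-zM^\epsilon}$, which is summable in $M$ because $z>0$. By the Borel--Cantelli lemma, a.s.\ only finitely many of the numbers $M^{\frac12-\epsilon}\Delta_M(f)$ exceed $1$. Each of them is finite, so $V_{f,\epsilon}=1+\sup_MM^{\frac12-\epsilon}\Delta_M(f)$ has the required properties.
\end{proof}

\begin{remark}
Inequality \eqref{eqTail} says more than Theorem \ref{thMain}. It holds for every $M$, and its constants are explicit and do not involve $N$. Taking $t=2\log M/(z\sqrt M)$ for $M\ge2$ makes its right-hand side $2e^2/M^2$. After undoing the rescaling of $f$, it follows that for each $f\in B(\sS)$, a.s.,
\[
\Delta_M(f)\le\frac{4\|f\|_\infty\log M}{z\sqrt M}\qquad\text{for all sufficiently large }M,
\]
where $\|f\|_\infty=\sup_\sS|f|$.
\end{remark}

\begin{remark}
The filter enters the proof only through Lemma \ref{lmUnbiased}, and the clipping rule only through the bound $\sum_i|\tilde\sw^i-\hat\sw^i|\le G\sqrt M$. The same argument therefore covers any positive, uniformly bounded, unbiased estimator of the likelihood, and any positive transformed weights that satisfy this bound.
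\end{remark}

\section{Conclusion}\label{sConclusion}

We have proved the convergence theorem of \cite{Miguez17} for clipped, estimated importance weights from first principles, with its original assumptions and uniformly in the clipping parameter. Once the estimate is compared with a threshold, the analysis reduces to the single chain of inequalities \eqref{eqKey}, which also gives a finite-sample tail bound. Like the original theorem, the result concerns a fixed proposal and does not address its adaptation across NPMC iterations.

\end{document}
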